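# Time-Decaying Bandits with Adaptive Candidate Sets: Near-Optimal Regret for Descartes Bases

Claude

*Autonomous unpublished manuscript*

**Abstract.** Items on a web portal lose their appeal with age, and the pool of items is often revised in response to clicks. In the time-decaying bandit model of Komiyama and Qin, the expected reward of each of $K$ arms is a linear combination of a constant and $d$ known functions of its age. Their regret bound over $n$ rounds is $\tilde O(d\sqrt{Kn})$. Known methods reduce $d$ to $\sqrt d$ when the candidate sets are fixed in advance. We obtain $\tilde O(\sqrt{dKn})$ for fully adaptive candidate sets, provided that the basis is a Descartes (totally nonnegative) family, as standard exponential, power-law, logistic and step bases are. This rate is optimal over such bases up to logarithmic factors when $K\ge2$ and $n\ge Kd^3$. For a basis that splits into $\kappa$ such families, our bound is $\tilde O(\sqrt{\kappa dKn})$. For large $K$ and $n$, we show that a factor $\kappa^{1/4}$ is unavoidable up to a logarithm. The main tool is a lemma that cuts any totally nonnegative matrix into few blocks of logarithmic numerical rank.

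## 1 Introduction

A recommender system repeatedly displays one item from a pool and observes whether the user clicks on it. This is a multi-armed bandit (MAB) problem with two complications: the pool changes, and the click-through rate of an item falls as the item ages. Komiyama and Qin [10] modeled both by writing the expected reward of each arm as an unknown combination of a constant and $d$ known decaying functions. Their time-decaying UCB algorithm has regret $\tilde O(d\sqrt{Kn})$, where $K$ counts all arms that appear in the $n$ rounds.

What is known beyond this bound depends on how the pool is formed. If all candidate sets are fixed before the run, the problem is an oblivious linear contextual bandit of dimension $K(d+1)$. SupLinUCB [3] and its refinement [12] then give $\tilde O(\sqrt{dKn})$. In practice, however, editors add and withdraw items after looking at clicks. This destroys the independence on which those algorithms rely, whereas confidence bounds of the kind used in [10] remain valid [1].

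For adaptive action sets, the sharpest general result we know is due to Jin [7], who improves on SquareCB [5]. It is stated for Gaussian noise and unit-norm parameters, and its algorithm is not polynomial-time. In dimension $K(d+1)$ its rate reads $K^{1/4}\sqrt{dKn}$. Thus, up to logarithms, the best known rate for adaptive candidate sets is
$$\min\{\sqrt d,\;K^{1/4}\}\cdot\sqrt{dKn}.\tag{1}$$

These results treat the features as arbitrary vectors. Decay bases usually have more structure, since they are ordered from fast to slow. We formalize this by total nonnegativity and show that the life of an arm then splits into about $d$ stretches, on each of which the features essentially occupy a space of logarithmic dimension. A regression that concentrates on the current stretch needs only a polylogarithmic confidence radius, however the data were collected.

Our contributions are twofold.

1. For a basis made of $\kappa$ totally nonnegative families, we give an efficient algorithm with regret $\tilde O(\sqrt{\kappa dKn})$. Every nonnegative basis has $\kappa\le d+1$. For $\kappa=1$, which covers the bases used in the experiments of [10], the first factor of (1) disappears. The algorithm also tolerates a known model error $\zeta$ at an added cost of $\tilde O(\sqrt\kappa\,\zeta n)$.
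2. We show that the rate is optimal for $\kappa=1$, and that some structural assumption is necessary. When $K$ and $n$ are large and arms can be withdrawn and reinstated, regret of order $\kappa^{1/4}\sqrt{dKn/\log(2\kappa)}$ can be forced, even with nonincreasing basis functions and nonnegative weights.

## 2 Problem Setup

In round $t=1,\dots,n$, the environment presents a nonempty finite candidate set $\mathcal K_t$. The system selects $I_t\in\mathcal K_t$ and receives a Bernoulli reward $r_t$ with conditional mean $\mu_{I_t,t}$. The environment is *adaptive*: $\mathcal K_t$ may depend on the parameters of the arms and on all earlier selections and rewards. Arms may enter, leave and return. Let $K=|\bigcup_t\mathcal K_t|$, and let $t_i$ be the round in which arm $i$ first appears.

Let $d\ge1$ and $D=d+1$. The known functions $f_1,\dots,f_d$ define the context
$$x_{i,t}=(1,f_1(t-t_i),\dots,f_d(t-t_i))^\top\in\mathbb R^D,$$
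whose norm is at most $L$ at every age $0,\dots,n-1$. Each arm has an unknown weight vector $\theta_i$, fixed when the arm first appears, such that
$$\|\theta_i\|\le S,\qquad |\mu_{i,t}-x_{i,t}^\top\theta_i|\le\zeta .$$
The model of [10] is the case $\zeta=0$. The regret is
$$\mathrm R(n)=\sum_{t=1}^n\Big(\max_{i\in\mathcal K_t}\mu_{i,t}-\mu_{I_t,t}\Big).$$
We write $\|x\|_A=\sqrt{x^\top Ax}$. The notation $\tilde O$ hides factors polylogarithmic in $n,K,d,L,S$ and the inverse failure probability.

A matrix is *totally nonnegative* if all its minors are nonnegative. A set of functions is a (weak) *Descartes family* if it can be ordered as $g_1,g_2,\dots$ so that the matrix $(g_k(u))_{u,k}$, with rows $u=0,\dots,n-1$, is totally nonnegative. We say that the basis *splits into $\kappa$ families*, where $\kappa\le D$, if $1,f_1,\dots,f_d$ can be partitioned into at most $\kappa$ Descartes families.

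Each of the following bases, with the constant placed last, has $\kappa=1$.

- Exponential decays $e^{-c_ku}$, or power laws $(1+c_ku)^{-\beta}$ with a common $\beta>0$, where $c_1>\dots>c_d>0$. The experiments of [10] use power laws with $\beta=1/2$.
- Logistic decays $1/(1+e^{(u-h_k)/w})$, where $w>0$ and $h_1<\dots<h_d$.
- *Successive ramps* $f_k(u)=\sum_{v\ge u}w_k(v)$, where the $w_k\ge0$ have disjoint supports ordered from left to right. These include step functions.

The first two items follow from the total positivity of the kernels $e^{uy}$ and $(u+y)^{-\beta}$ [8], with the constant obtained as a limit. For the third, the matrix is the product of the totally nonnegative matrices $(\mathbf 1[v\ge u])_{u,v}$ and $(w_k(v))_{v,k}$, and the constant corresponds to a unit mass at $v=n$.

A single nonnegative function is a Descartes family. Replacing each $f_k$ by $f_k+L$ changes $L$ and $S$ only by factors polynomial in $d$ and $L$. Hence every basis is covered by taking $\kappa=D$.

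## 3 Algorithm

Like time-decaying UCB, our algorithm runs one ridge regression per arm and selects the largest upper confidence bound. The difference is that the pulls of each arm are divided into *epochs*. Observations from the current epoch have weight $1$, and all earlier observations have a small weight $\rho$. An epoch ends once the log-determinant of the weighted design matrix has grown by more than $\tau$.

Given $\delta\in(0,1)$, set
$$p=\Big\lceil\log_2\frac{2nD^2(1+L^2S^2)}{\delta}\Big\rceil,\qquad \ell=\log(Dp),\qquad \rho=\frac1{Dp},\qquad \tau=4\kappa p\ell .\tag{2}$$
Note that $p\ge4$ and $\ell\ge1$.

**Algorithm 1.** Soft-restart UCB

Inputs: $f_1,\dots,f_d$ and $n,L,S,\kappa,\zeta,\delta$. For $t=1,\dots,n$:

1. For each new arm $i$, set $(V_i,v_i,N_i)\leftarrow(S^{-2}\mathbf I,0,0)$ and call Restart$(i)$.
2. For each $i\in\mathcal K_t$, compute
$$\hat\mu_{i,t}=x_{i,t}^\top A_i^{-1}b_i,\qquad c_{i,t}=\big(2\sqrt\tau+\zeta\sqrt{W_i}\big)\|x_{i,t}\|_{A_i^{-1}}.$$
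3. Select $I_t\in\arg\max_{i\in\mathcal K_t}(\hat\mu_{i,t}+c_{i,t})$ and observe $r_t$.
4. For $i=I_t$, add $(x_{i,t}x_{i,t}^\top,\ r_tx_{i,t},\ 1)$ to both $(V_i,v_i,N_i)$ and $(A_i,b_i,W_i)$.
5. For $i=I_t$, if $\det A_i>e^\tau\eta_i$, call Restart$(i)$.

Restart$(i)$ begins a new epoch. It sets $(A_i,b_i,W_i)\leftarrow\rho\,(V_i,v_i,N_i)$ and then $\eta_i\leftarrow\det A_i$.

With rank-one updates, a round costs $O(D^2)$ operations per candidate. The algorithm does not need to know $K$.

Its ingredients have precedents. Determinant-triggered updates appear in [1], weighted least squares for bandits in [14], and enlarged bonuses for model error in [11,15]. Janz, Burt and González [6] reduce confidence radii by localizing the regression, using the smoothness of Matérn kernels. Here the low local dimension comes from the signs of minors, and no smoothness is assumed.

## 4 Regret Bound

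**Theorem 1.** *Suppose that the basis splits into $\kappa$ families. Against any adaptive environment, with probability at least $1-\delta$, Algorithm 1 satisfies*
$$\mathrm R(n)\le 68\,\ell\sqrt{\kappa Dp^3Kn}+25\,\zeta n\sqrt{\kappa p\ell}.$$
*In particular, $\mathrm R(n)=\tilde O(\sqrt{dKn})$ when $\kappa=1$ and $\zeta=0$.*

For constant $L$ and $S$, the bound of [10] is $O(Dp\sqrt{Kn})$ when $K\le n$. Theorem 1 is smaller by a factor of order $\sqrt{D/(\kappa p)}/\ell$, so the gain appears once $D/\kappa$ exceeds a polylogarithmic threshold. The polynomial dependence on $L$ and $S$ in [10] also becomes logarithmic.

General linear methods pay $\tilde O(\zeta n\sqrt d)$ or $O(\zeta n\sqrt K)$ for model error [11,5], whereas our second term is $\tilde O(\zeta n)$ for $\kappa=1$. When the candidate sets are fixed in advance and $\zeta=0$, Theorem 1 does not improve on [12].

The proof has three parts: a structural lemma, a bound on the number of epochs, and a confidence bound.

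### 4.1 Totally Nonnegative Matrices Have Low Rank Piecewise

**Lemma 1.** *Let $X$ be a totally nonnegative matrix with $D$ columns and rows of norm at most $L$, and let $p\ge1$ be an integer. At most $8D(p+1)$ cuts divide the rows into intervals with the following property: the rows of each interval lie within distance $2^{-p}L$ of a subspace of dimension at most $p$.*

We use two classical results.

- *Whitney's density theorem* (see [13]): every totally nonnegative matrix is a limit of matrices whose minors are all positive.
- *The FKG inequality* [4]: let $\pi$ be a probability distribution on a finite distributive lattice with $\pi(J\vee J')\pi(J\wedge J')\ge\pi(J)\pi(J')$ for all $J,J'$. Then $\mathbb E_\pi[gh]\ge\mathbb E_\pi[g]\,\mathbb E_\pi[h]$ for all nondecreasing $g,h$.

*Proof.* We may assume $p<D$. There are finitely many ways to cut the rows, and the set of subspaces of a given dimension is compact. By Whitney's theorem we may therefore assume that all minors are positive. Denote the rows by $x_s$.

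*Step 1: two inequalities for minors.* Fix $k\le p$. We identify $k$-sets with increasing $k$-tuples and order them componentwise, which gives a distributive lattice. A *unit step* raises one entry by one. Any $J\le J'$ are joined by a chain of unit steps, obtained by always raising the last entry that is too small. Write $[U|J]$ for the minor with rows $U$ and columns $J$.

For columns $a<b<c<e$ outside a $(k-2)$-set $B$, the three-term Plücker relation reads
$$[U|Bac]\,[U|Bbe]=[U|Bab]\,[U|Bce]+[U|Bae]\,[U|Bbc].$$
Taking $b=a+1$ and $e=c+1$ gives
$$[U|J\wedge J']\,[U|J\vee J']\ge[U|J]\,[U|J']\tag{3}$$
whenever $J$ and $J'$ are each one unit step above $J\wedge J'$.

For general $J,J'$, take chains of unit steps from $J\wedge J'$ to $J$ and to $J'$. They move disjoint sets of entries, so their pairwise joins form a grid of unit squares. Multiplying (3) over these squares proves (3) for $J,J'$.

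Next, let $U'$ and $J'$ be one unit step above $U$ and $J$. With the empty minor equal to $1$, the Desnanot–Jacobi identity gives
$$[U|J]\,[U'|J']-[U|J']\,[U'|J]=[U\cap U'|J\cap J']\,[U\cup U'|J\cup J']\ge0 .$$
Chaining unit steps, we conclude that
$$J\mapsto [U'|J]\big/[U|J]\ \text{ is nondecreasing whenever }U\le U'.\tag{4}$$

*Step 2: a monotone potential.* Let $\pi_U$ be the distribution on column tuples with $\pi_U(J)\propto[U|J]^2$. Let $\Sigma(J)$ be the sum of the entries of $J$, and put $\Phi(U)=\mathbb E_{\pi_U}\Sigma$. The values of $\Phi$ on $k$-tuples lie in an interval of length $k(D-k)$.

Let $U\le U'$. By (3), the FKG inequality applies to $\pi_U$. By (4), the function $h=\pi_{U'}/\pi_U$ is nondecreasing. For any set $\mathcal S$ of tuples, $g=\Sigma-\mathbf 1_{\mathcal S}$ is also nondecreasing, because each unit step raises $\Sigma$ by one. Hence $\mathbb E_{\pi_{U'}}g\ge\mathbb E_{\pi_U}g$. Maximizing over $\mathcal S$ bounds the total variation distance:
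$$\mathrm{TV}(\pi_U,\pi_{U'})\le\Phi(U')-\Phi(U).\tag{5}$$
In particular, $\Phi$ is nondecreasing.

*Step 3: the potential controls angles.* Let $C$ be a set of $k-1$ rows, and let $s<s'$ be two other rows. Then $U=C\cup\{s\}\le U'=C\cup\{s'\}$. Let $\varphi$ be the angle between the components of $x_s$ and $x_{s'}$ orthogonal to the rows in $C$. Write $X_U$ for the submatrix with rows $U$. Row reduction and the Cauchy–Binet formula give
$$|\cos\varphi|=\frac{\det(X_UX_{U'}^\top)}{\sqrt{\det(X_UX_U^\top)\det(X_{U'}X_{U'}^\top)}}=\sum_J\sqrt{\pi_U(J)\pi_{U'}(J)}\ge1-\mathrm{TV}(\pi_U,\pi_{U'}).$$
Together with (5), this yields
$$\sin^2\varphi\le2\big(\Phi(U')-\Phi(U)\big).\tag{6}$$

*Step 4: calm intervals have low rank.* For an interval $\mathcal T$ of more than $p$ rows, define
$$\omega_k(\mathcal T)=\Phi(\text{last }k\text{ rows of }\mathcal T)-\Phi(\text{first }k\text{ rows of }\mathcal T).$$
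Call $\mathcal T$ *calm* if it has at most $p$ rows, or if $\sum_{k\le p}\omega_k(\mathcal T)\le p/8$. In the first case its rows span a subspace of dimension at most $p$.

In the second case, choose rows $s_1,\dots,s_{p+1}\in\mathcal T$ greedily, so that $s_k$ maximizes the distance to the span of the previously chosen rows. Call this distance $h_k$. Apply (6) with $C=\{s_1,\dots,s_{k-1}\}$ and the two rows $s_k,s_{k+1}$. The component of $x_{s_{k+1}}$ orthogonal to the rows in $C$ has norm at most $h_k$. Both $k$-tuples lie between the first and the last $k$ rows of $\mathcal T$. Therefore $h_{k+1}^2\le2\omega_k(\mathcal T)h_k^2$. By the inequality of arithmetic and geometric means,
$$h_{p+1}^2\le L^2\prod_{k\le p}2\omega_k(\mathcal T)\le4^{-p}L^2 .$$
So every row of $\mathcal T$ is within $2^{-p}L$ of the span of $x_{s_1},\dots,x_{s_p}$.

*Step 5: few cuts suffice.* Scan the rows in order, and cut just before the current interval would cease to be calm. To each cut, associate the preceding interval extended by one row. This extended interval has $\sum_k\omega_k>p/8$.

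The extended intervals of the odd-numbered cuts are disjoint, and so are those of the even-numbered cuts. Since $\Phi$ is nondecreasing, the sum of $\omega_k$ over disjoint intervals is at most $k(D-k)$. The number of cuts is therefore at most
$$\frac8p\cdot2\sum_{k\le p}kD=8D(p+1).\qquad\square$$

### 4.2 The Number of Epochs

**Lemma 2.** *On every run, each arm has at most $6Dp/\kappa$ epochs.*

*Proof.* Apply Lemma 1 to each family. In total this places at most $8D(p+1)\le10Dp$ cuts on the age axis, counted with multiplicity.

Consider a completed epoch $e$ of an arm. Let $V$ be the value of $V_i$ at its start, and let $G$ be the sum of $xx^\top$ over its contexts. Let $u_e$ be the number of cuts between its first and last pulls. Take the sum of the subspaces of all intervals that the epoch meets, each placed in the coordinates of its family. This subspace has dimension at most $h=p(\kappa+u_e)$, and every context of the epoch is within distance $\sqrt\kappa\,2^{-p}L$ of it.

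Let $\lambda_1\ge\dots\ge\lambda_D$ be the eigenvalues of $V^{-1/2}GV^{-1/2}$. Since $V\succeq S^{-2}\mathbf I$, the vectors $V^{-1/2}x$ lie within $\sqrt\kappa\,2^{-p}LS$ of a subspace of dimension at most $h$. The variational characterization of eigenvalues and (2) give
$$\frac1\rho\sum_{j>h}\lambda_j\le Dp\cdot n\kappa L^2S^2\,4^{-p}\le p\,2^{-p}\le1 .$$

For $j\le h$ we use $\log(1+\lambda_j/\rho)\le\log(1+\lambda_j)+\ell$, and for $j>h$ we use $\log(1+\lambda_j/\rho)\le\lambda_j/\rho$. As the epoch is completed,
$$\tau<\log\frac{\det(\rho V+G)}{\det(\rho V)}\le\log\frac{\det(V+G)}{\det V}+p\ell(\kappa+u_e)+1 .$$

Now $\kappa p\ell+1\le\tau/2$. Over the epochs of the arm, the log-determinants on the right telescope to at most $D\log(1+nL^2S^2)\le Dp$. Also $\sum_eu_e\le10Dp$, because the epochs occupy disjoint ranges of ages. The number of completed epochs is thus at most
$$\frac2\tau\big(Dp+10Dp^2\ell\big)\le\frac{5.5\,Dp}{\kappa}.$$
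There is one further, unfinished epoch, and $Dp/\kappa\ge4$. $\square$

### 4.3 Confidence Bounds

We use the self-normalized inequality [1, Theorem 1] in the following form. Let $y_s$ be predictable vectors, let $\xi_s$ be conditionally centered and $\frac12$-sub-Gaussian, and let $\Lambda\succ0$ be fixed. Put $\Lambda_t=\Lambda+\sum_{s\le t}y_sy_s^\top$. With probability at least $1-\delta'$, for all $t$,
$$\Big\|\sum_{s\le t}\xi_sy_s\Big\|^2_{\Lambda_t^{-1}}\le\frac14\log\frac{\det\Lambda_t}{\det\Lambda}+\frac12\log\frac1{\delta'} .\tag{7}$$

**Lemma 3.** *With probability at least $1-\delta$, we have $|\hat\mu_{i,t}-x_{i,t}^\top\theta_i|\le c_{i,t}$ for all $t$ and all $i\in\mathcal K_t$.*

*Proof.* The noise $\xi_s=r_s-\mu_{I_s,s}$ is conditionally $\frac12$-sub-Gaussian. For each round $a$, condition on everything up to the choice of $I_a$, and apply (7) to the pulls of arm $I_a$ from round $a$ onward. Do this twice: with $\Lambda=S^{-2}\mathbf I$, and with $\Lambda$ equal to $\rho V_{I_a}$ at the start of round $a$. Take $\delta'=\delta/(2n)$, so that $\log(1/\delta')\le p$. All $2n$ events hold with probability at least $1-\delta$.

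Fix $i$ and $t$, and drop the index $i$. Let $V$ be the value of $V_i$ at the start of the current epoch. Call earlier pulls *old* and pulls of the current epoch *new*. Let $w_s\in\{\rho,1\}$ be their weights, and put $\epsilon_s=\mu_s-x_s^\top\theta$. Then
$$b-A\theta=-\rho S^{-2}\theta+\rho\sum_{\rm old}\xi_sx_s+\sum_{\rm new}\xi_sx_s+\sum_sw_s\epsilon_sx_s .$$
We bound the $A^{-1}$-norm of each term, using $A\succeq\rho V\succeq\rho S^{-2}\mathbf I$.

- The first has norm at most $\sqrt\rho\le1$.
- The second has norm at most $\sqrt\rho\,\|\sum_{\rm old}\xi_sx_s\|_{V^{-1}}\le\sqrt{\rho(Dp/4+p/2)}\le1$. Here (7) is started at the first pull of the arm.
- The third has norm at most $\sqrt{\tau/4+p/2}\le\sqrt\tau$. Here (7) is started at the first pull of the epoch, and $\det A\le e^\tau\det(\rho V)$ whenever an index is computed.
- The fourth has norm at most $\zeta\sqrt W$, because $|\sum_sw_s\epsilon_sx_s^\top y|\le\zeta\sqrt{W}\,\|y\|_A$ for every $y$ by the Cauchy–Schwarz inequality.

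Since $2\le\sqrt\tau$, we get $\|b-A\theta\|_{A^{-1}}\le2\sqrt\tau+\zeta\sqrt W$. The claim follows from the Cauchy–Schwarz inequality. $\square$

### 4.4 Proof of Theorem 1

Work on the event of Lemma 3. Since $I_t$ maximizes the index, the regret of round $t$ is at most $2\zeta+2c_{I_t,t}$. It is also at most $1$. Hence, with $i=I_t$, it is at most
$$2\zeta+2\big(2\sqrt\tau+\zeta\sqrt{W_i}\big)\min\{1,\|x_{i,t}\|_{A_i^{-1}}\}.$$

Consider an arm with $N$ pulls in total and $E$ epochs, and an epoch with $n_e$ pulls. Each pull increases $\log\det A_i$ by $\log(1+\|x_{i,t}\|^2_{A_i^{-1}})$. Excluding the last pull, these increments sum to at most $\tau$. Since $\min\{1,y\}\le2\log(1+y)$, the squared minima sum to at most $2\tau+1\le3\tau$ over the epoch. Also $W_i\le\rho N+n_e$. The regret of the epoch is therefore at most
$$2\zeta n_e+2\big(2\sqrt\tau+\zeta\sqrt{\rho N}+\zeta\sqrt{n_e}\big)\sqrt{3\tau n_e}.$$

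Sum over the epochs, using $\sum_e\sqrt{n_e}\le\sqrt{EN}$. Lemma 2 gives $E\le6Dp/\kappa$ and $\rho E\le6$. The arm thus contributes at most
$$4\sqrt3\,\tau\sqrt{EN}+\zeta N\big(2+2\sqrt{3\tau}\,(1+\sqrt6)\big)\le68\,\ell\sqrt{\kappa Dp^3N}+25\,\zeta N\sqrt{\kappa p\ell}.$$
The pull counts of the $K$ arms sum to $n$, so their square roots sum to at most $\sqrt{Kn}$. $\square$

## 5 Lower Bounds

Call an instance *monotone* if $\zeta=0$, the $f_k$ are nonincreasing with values in $[0,1]$, and each $\theta_i$ has nonnegative entries with sum at most $1$. In such an instance every expected reward is nonincreasing, and we may take $S=1$ and $L=\sqrt D$.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for every algorithm.*

*(a) If $K\ge2$ and $n\ge Kd^3$, there is a monotone instance with one Descartes family and a constant candidate set of $K$ arms on which $\mathbb E\,\mathrm R(n)\ge c\sqrt{dKn}$.*

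*(b) If $1\le\kappa\le d$, $K\ge2d^{3/2}$ and $n\ge Kd^7$, there is a monotone instance with $K$ arms, adaptive candidate sets and a basis that splits into $\kappa$ families on which*
$$\mathbb E\,\mathrm R(n)\ge c\,\kappa^{1/4}\sqrt{\frac{dKn}{\log(2\kappa)}} .$$

Part (a) repeats the classical argument of [2] over $d$ periods. Part (b) with $\kappa=d$ gives $\Omega(d^{3/4}\sqrt{Kn/\log(2d)})$, so $\tilde O(\sqrt{dKn})$ is impossible for general decaying bases.

The proof of (b) hides a good arm by correlating the candidate sets with the estimation error, in the spirit of [7,9], and uses nearly orthogonal vectors as in [11]. Unlike in [7], the environment cannot choose feature vectors. It only decides which arms are available.

In both parts we draw the instance at random and then fix a realization that is at least as hard as the average. We use the fact that Bernoulli distributions with means in $[1/4,3/4]$ that differ by $y$ have Kullback–Leibler divergence at most $\frac{16}3y^2$.

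### 5.1 Proof of Part (a)

Form $d$ periods of $n'=\lfloor n/d\rfloor$ rounds. Let $f_k$ equal $1$ until the end of period $k$ and $0$ afterwards. Put $\Delta=\frac18\sqrt{K/n'}\le\frac1{8d}$.

In period $k$, give every arm the mean $\frac14+\frac{d-k+1}{4d}$, and add $\Delta$ for one arm drawn uniformly and independently. In any leftover rounds all means are $\frac14$. The weight of $f_k$ is the drop of the mean at the end of period $k$, which is nonnegative. So the instance is monotone.

Fix a period, and compare with the law in which no arm receives the extra $\Delta$ in it. By Pinsker's and Jensen's inequalities, the expected number of pulls of the favored arm in that period is at most
$$\frac{n'}K+n'\sqrt{\frac{8\Delta^2n'}{3K}}\le\frac34n' .$$
The expected regret is therefore at least $d\Delta n'/4=\Omega(\sqrt{dKn})$. $\square$

### 5.2 Proof of Part (b)

By part (a), we may assume that $\kappa$ exceeds a large absolute constant. Choose an odd prime $q$ with $\kappa/32\le q^2\le\kappa/8$, and set
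$$T=q^3,\qquad M=\Big\lfloor\frac d{8q^2}\Big\rfloor,\qquad n_0=\Big\lfloor\frac n{3MT}\Big\rfloor,\qquad m=\Big\lceil\frac{16n_0}K\Big\rceil,$$
$$\Delta=(1536\,m\log q)^{-1/2},\qquad \varepsilon=\Delta/\sqrt q .$$
The assumptions give $dq/16\le MT\le d^{3/2}\le K/2$ and $m\ge d^5$. Hence $\Delta\le d^{-5/2}$ and $(2T+1)\Delta\le1/(4d)$.

There are unit vectors $z_1,\dots,z_{q^2}\in\mathbb R^{2q}$ with $|z_s^\top z_j|\le q^{-1/2}$ for $s\ne j$. Indeed, take the vectors $q^{-1/2}(e^{2\pi\sqrt{-1}(uy^2+vy)/q})_{y\in\mathbb Z_q}$ for $u,v\in\mathbb Z_q$. Their complex inner products are zero or normalized quadratic Gauss sums.

**Timeline and means.** There are $M$ periods. Each consists of one opening round followed by $T$ phases, indexed lexicographically by $(b,s)\in[q]\times[q^2]$. Each phase has two slots of $n_0$ rounds.

For each period, each arm has parameters $\nu_{s,\sigma}\in\mathbb R$ and $\phi_b\in\mathbb R^{2q}$. Its mean in slot $\sigma\in\{1,2\}$ of phase $(b,s)$ will be
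$$\bar\mu_t+\nu_{s,\sigma}+z_s^\top\phi_b,\tag{8}$$
where $\bar\mu_t\in[3/8,5/8]$ is a deterministic baseline shared by all arms. All parameter entries will be at most $\Delta$ in absolute value.

**Realization as a monotone instance.** Within a period, the perturbation in (8) has the form $\sum_{l\le4q^2}\vartheta_lg_l$. Here the $\vartheta_l$ are the parameter entries, and the $g_l$ are known functions that are constant on slots and satisfy $|g_l|\le1$. Set $g_l=0$ outside the slots of this period.

Let $h$ equal $1$ up to and including the opening round, $1-u/(2T+1)$ in the $u$-th slot, and $0$ after the period. The $8q^2$ functions
$$f_l^\pm=h\pm\frac{g_l}{2(2T+1)}$$
are nonincreasing from $1$ to $0$. Give $f_l^\pm$ the nonnegative weight $\frac1{4d}\pm(2T+1)\vartheta_l$, and give the constant the weight $3/8$. The weights sum to at most $5/8$, and (8) holds.

For fixed $l$ and a fixed sign, the functions of the $M$ periods are successive ramps. After appending the constant to one family and padding with zero functions, we have a basis of the required size that splits into $8q^2\le\kappa$ families.

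**Random parameters.** One *default* arm has all parameters zero. For the other arms, the $\nu_{s,\sigma}$ are independent with density proportional to $e^{-|v|/(10\varepsilon)}$ on $[-\Delta/4,\Delta/4]$.

Assign distinct non-default *owners* to the $MT$ phases uniformly at random. The owner of phase $(b,j)$ has $\phi_b=\Delta z_j$ in that period. All other vectors $\phi_b$ are zero. During its phase, the owner has mean at least $\bar\mu_t+3\Delta/4$. Every other arm has mean at most $\bar\mu_t+\Delta/4+\varepsilon\le\bar\mu_t+\Delta/2$.

**Candidate sets.** The default arm is always available. All arms are available in opening rounds, so $t_i=1$ for every $i$. At the start of each phase, each non-default arm is assigned to one of the two slots. It is available in that slot until it has been pulled $m$ times there.

Assignments are made by independent fair coins, with one exception. Consider the owner of $(b,j)$ in a phase $(b,s)$ of the same period with $s<j$. Its mean there is shifted by $\alpha=\Delta z_s^\top z_j$, where $|\alpha|\le\varepsilon$.

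Let $F_\sigma(v)$ be the prior density of $\nu_{s,\sigma}$ at $v$, multiplied by the likelihood of this arm's rewards in slot $\sigma$ of the phases $(b',s)$, $b'<b$. Let $\psi_\sigma(v)$ be the ratio $F_\sigma(v+\alpha)/F_\sigma(v)$ clipped to $[\frac12,\frac32]$, and set it to $1$ where $F_\sigma(v)=0$. The arm is assigned to slot $1$ with probability
$$\tfrac12\big(1+\psi_1(\nu_{s,1})-\psi_2(\nu_{s,2})\big).\tag{9}$$

Fix a phase $(b,j)$ and condition on the owners of all other phases. At least $K/2$ arms remain eligible to own it. Consider the history of assignments, selections and rewards through the end of this phase. Let $P_i$ be its law when the eligible arm $i$ is the owner, and let $P_0$ be its law when the phase has no owner.

**Lemma 4.** *For large $q$, $\mathrm{TV}(P_i,P_0)\le1/4$.*

*Proof.* For $1\le s\le j+1$, define a hybrid law $Q_s$. In the phases $(b,s')$ with $s'<s$, arm $i$ has a fair assignment and no shift. In those with $s\le s'\le j$, it is treated as the owner. Then $Q_1=P_i$ and $Q_{j+1}=P_0$.

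Let $s<j$. Before phase $(b,s)$, both $Q_s$ and $Q_{s+1}$ evolve as $P_0$. Condition on the history up to that point and on all parameters except $\nu_{s,1},\nu_{s,2}$ of arm $i$. These two are then independent, with densities $\pi_\sigma\propto F_\sigma$. They affect the remaining history only through the assigned slot $\sigma$ and the offset of the arm's mean from $\bar\mu_t$ in that slot. Given this pair, the two hybrids evolve identically.

Write $\sigma'$ for the other slot. By (9), the densities of the pair at $(\sigma,v+\alpha)$ under $Q_s$ and $Q_{s+1}$ are, respectively,
$$\frac12\pi_\sigma(v)\Big(1+\psi_\sigma(v)-\int\pi_{\sigma'}\psi_{\sigma'}\Big)\qquad\text{and}\qquad\frac12\pi_\sigma(v+\alpha).$$
Put $e_\sigma=\int|\pi_\sigma(v)\psi_\sigma(v)-\pi_\sigma(v+\alpha)|\,dv$. Then $|1-\int\pi_\sigma\psi_\sigma|\le e_\sigma$, so the two laws are within total variation distance $(e_1+e_2)/2$.

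The integrand of $e_\sigma$ is nonzero in only two cases. If $\pi_\sigma(v+\alpha)<\frac12\pi_\sigma(v)$, it is at most $\pi_\sigma(v)$. If $\pi_\sigma(v+\alpha)>\frac32\pi_\sigma(v)$, it is at most $\pi_\sigma(v+\alpha)$. Changing variables in the second case and averaging over the conditioning, we obtain
$$\mathbb E\,e_\sigma\le\sum_\pm\Pr\Big[F_\sigma(\nu_{s,\sigma}\pm\alpha)<\tfrac23F_\sigma(\nu_{s,\sigma})\Big],\tag{10}$$
where the parameters and the history are generated as under $P_0$.

Except with probability $e^{0.1-\sqrt q/40}$, we have $|\nu_{s,\sigma}|\le\Delta/4-\varepsilon$. In that case the prior contributes at least $-0.1$ to the logarithm of the ratio in (10).

The likelihood contributes at most $qm$ terms. Given the parameters and the past, each lies in $[-4\varepsilon,4\varepsilon]$ and has mean at least $-\frac{16}3\varepsilon^2$. These means sum to at least $-\frac{16}3m\Delta^2\ge-0.01$. Since $\log\frac23<-0.4$, the event in (10) requires the centered sum to fall below $-1/4$. By the Azuma–Hoeffding inequality, this has probability at most
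$$\exp\Big(-\frac{2(1/4)^2}{64\varepsilon^2qm}\Big)=\exp\Big(-\frac1{512\,m\Delta^2}\Big)=q^{-3}.$$
Hence, for large $q$,
$$\sum_{s<j}\mathrm{TV}(Q_s,Q_{s+1})\le2q^2\big(q^{-3}+e^{0.1-\sqrt q/40}\big)\le\tfrac18 .$$

Finally, $Q_j$ and $Q_{j+1}$ differ only by a shift of $\Delta$ in the means of at most $m$ pulls. By Pinsker's inequality their distance is at most $\sqrt{8m\Delta^2/3}\le1/8$. $\square$

We can now finish the proof. At most $2n_0/m\le K/8$ arms are pulled $m$ times in the phase. Under $P_0$, a uniformly chosen eligible arm is therefore among them with probability at most $1/4$. By Lemma 4, the true owner is among them with probability at most $1/2$.

Otherwise the owner stays available throughout its slot and is pulled fewer than $m\le n_0/2$ times. The phase then has regret at least $(n_0/2)(\Delta/4)$. Summing over the phases gives
$$\mathbb E\,\mathrm R(n)\ge\frac{MTn_0\Delta}{16}\ge\frac{n\Delta}{96}.$$
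Since $m\le32n_0/K=O(n/(Kdq))$, this is $\Omega(\sqrt{qdKn/\log q})$. The claim follows from $q\ge\sqrt{\kappa/32}$. $\square$

## 6 Conclusion

For Descartes bases, time-decaying bandits admit regret $\tilde O(\sqrt{dKn})$ even when the candidate sets react to clicks. This rate is optimal up to logarithmic factors for $K\ge2$ and $n\ge Kd^3$, and it cannot be attained for general decaying bases.

Two questions remain open. (1) For $\kappa$ families, our upper and lower bounds carry the factors $\kappa^{1/2}$ and $\kappa^{1/4}$, and we do not know the correct exponent. (2) The construction in Theorem 2(b) withdraws and reinstates arms, so it leaves open whether $\tilde O(\sqrt{dKn})$ is possible for every basis when arms arrive adaptively but never leave.
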